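\documentclass[]{article}

\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Market making with persistent order flow:\\ a short proof of Jusselin's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Jusselin showed that the value function of a market maker facing Hawkes order flows is the unique viscosity solution with polynomial growth of a Hamilton-Jacobi-Bellman equation on a space of order histories, and that it yields optimal spreads in feedback form. We give a short, self-contained proof of this theorem. It covers every continuous, non-negative, integrable kernel, under the other assumptions of the original proof: a continuous rate function with at most linear growth, a Lipschitz price drift and continuous rewards with at most quadratic growth. We show that every such viscosity solution is a limit of test functions, so that a single verification identity gives uniqueness, optimality and the estimate needed for existence. We use neither doubling of variables, nor the Crandall-Ishii lemma, nor a dynamic programming principle.
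\end{abstract}

\noindent\textbf{Keywords:} Market making, Hawkes processes, intensity control, viscosity solutions, strong solutions, verification.

\section{Introduction}
\label{sec:intro}

A market maker earns the spread on the orders that hit his quotes and bears the risk of the position they leave him with. His quotes should therefore depend on what past orders say about future ones. Order flows have a long memory \cite{lillo}, which Hawkes processes with slowly decaying kernels describe well \cite{bacry}.\\

Optimal quotes were derived for Poisson flows in \cite{avellaneda,gueant} and for Hawkes flows with exponential kernels in \cite{cartea}. Jusselin \cite{jusselin} treated completely monotone kernels, for which the state is the whole history of the orders. His main result, Theorem 2.1 of \cite{jusselin}\footnote{Numbers refer to the arXiv version of \cite{jusselin}.}, characterizes the value function through a Hamilton-Jacobi-Bellman (HJB) equation and exhibits an optimal control. Later works on general kernels study Markovian approximations \cite{acero,khabou}. Wang and Pang \cite{wang} obtain a viscosity characterization for a Hawkes stopping problem, using dynamic programming and doubling of variables as in \cite{jusselin}. We know of no proof of Jusselin's theorem other than the original one. The purpose of this paper is to give a simpler one.\\

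Let us recall the model. The processes $N^a$ and $N^b$ count buy and sell market orders, the inventory is $i_t=N^b_t-N^a_t$, and the price satisfies
\begin{equation}
\label{eq:price}
\dd P_t=d(t,P_t)\dd t+\sigma\dd W_t .
\end{equation}
The market maker chooses spreads $\delta=(\delta^a,\delta^b)$ in the set $\mathcal{A}$ of all predictable $\R_+^2$-valued processes. For $j\in\{a,b\}$ the intensity of $N^j$ is then
$$
\lambda^{j,\delta}_t=e^{-\frac{k}{\sigma}\delta^j_t}\,\Phi\Big(\int_{[0,t)}K(t-s)\dd N^j_s\Big).
$$
His problem is
\begin{equation}
\label{eq:problem}
\sup_{\delta\in\mathcal{A}}\ \E^\delta\Big[e^{-rT}G(i_T,P_T)+\int_0^Te^{-rs}\big(g(i_s,P_s)\dd s+\delta^a_s\dd N^a_s+\delta^b_s\dd N^b_s\big)\Big].
\end{equation}
The following assumption is in force throughout.

\begin{assumption}
\label{ass}
We have $T,k,\sigma>0$ and $r\geq0$. Moreover:
\begin{itemize}
\item[-] $K:\R_+\to\R_+$ is continuous and integrable. It is extended by $0$ to $(-\infty,0)$.
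\item[-] $\Phi:\R_+\to\R_+$ is continuous and $\Phi(u)\leq C_\Phi(1+u)$ for some constant $C_\Phi$.
\item[-] $d:[0,T]\times\R\to\R$ is continuous, and Lipschitz in $p$ uniformly in $t$.
\item[-] $g,G:\mathbb{Z}\times\R\to\R$ are continuous with at most quadratic growth.
\end{itemize}
\end{assumption}

This contains the setting of \cite{jusselin}, where $K$ is integrable and completely monotone on the closed half-line. The growth bound on $\Phi$ is not listed in the introduction of \cite{jusselin}, but it is used there to define the controlled laws (Section 5.1) and is stated in Appendix B.1. With a superlinear $\Phi$ the order flow may explode.\\

The proof in \cite{jusselin} introduces semi-jets adapted to the space of histories, extends the Crandall-Ishii lemma to that space, and obtains a comparison principle by doubling variables. It then proves a weak dynamic programming principle by a covering argument and deduces the viscosity properties of the two envelopes of the value function. The optimality of the feedback needs one more viscosity characterization, for the closed-loop equation.\\

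All of this can be avoided because the control acts only on the jump rates. The HJB equation reads $\cL U=\cH U$, where $\cL$ is a \emph{linear} operator in time and price and $\cH$ contains \emph{no derivative}. We exploit this as follows.
\begin{itemize}
\item[1.] For a given continuous $f$, the equation $\cL U=f$ can be solved up to a small error by a test function. Comparing a viscosity solution with a test function requires only the definition. Hence viscosity solutions are limits of these approximate solutions.
\item[2.] It\^o's formula passes to the limit. It bounds the distance from a candidate $U$ to the value function by the residual $\cL U-\cH U$. When the residual is zero we get uniqueness and an optimal control.
\item[3.] If $\Phi$ is capped at level $m$, the equation is solved by a contraction. The cap leaves a residual of order $1/m$, so the same bound gives existence.
\end{itemize}

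Each of these ideas has a history. Regarding a non-local term as a given source in a viscosity problem is a known device, see \cite{alibaud,hamadene}. Limits of smooth approximate solutions are called strong solutions in control theory, and verification through them is developed for instance in \cite{gozzimasiero,gozzirusso}. The closest model for our third step is Becherer and Schweizer \cite{becherer}, who combine a contraction in an exponentially weighted norm with a truncation to get bounded classical solutions of finite reaction-diffusion systems. See also \cite{feil} for mild solutions and verification in another market making model. Our contribution is to show that these tools give the whole of Jusselin's theorem, including uniqueness among viscosity solutions, although the intensities are unbounded and depend on the whole history and the rewards are only continuous. Besides basic stochastic calculus, we use only the Stone-Weierstrass theorem, Banach's fixed point theorem and the smooth dependence of ordinary differential equations on parameters. No result of \cite{jusselin} is used.\\

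Section \ref{sec:solving} sets up the HJB equation and states the theorem, and Section \ref{sec:proofs} proves it. Two routine lemmas, on the state space and on moments, are proved in the appendices.

\section{The market maker's problem and its solution}
\label{sec:solving}

We describe in turn the state space, the equation and the notion of solution, all taken from \cite{jusselin}, and then state the theorem. Sums over $j$ run over $\{a,b\}$, and $C$ is a constant that may change from line to line.

\subsection{The state space}

Let $L^1=L^1(\R_+)$, with norm $\|\cdot\|_1$, and let $\mathcal{Z}=\mathbb{Z}\times L^1\times L^1$. The history of one side of the market at time $t$ is encoded by an element of
$$
\Theta_t=\Big\{\sum_{l=1}^nK(\cdot-s_l):\ n\geq0,\ s_1,\dots,s_n\in[0,t]\Big\}\subset L^1 .
$$
These functions are right-continuous, so their pointwise values are determined by their class in $L^1$. The state space is
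$$
\cE=\big\{x=(t,p,z)\in[0,T]\times\R\times\mathcal{Z}:\ z=(i,\theta^a,\theta^b)\text{ with }\theta^a,\theta^b\in\Theta_t\big\}.
$$
We always name the coordinates of $x$ in this way, and we view $g$ and $G$ as functions on $\cE$. In state $x$, orders of type $j$ arrive at rate $\lambda_j(x)=\Phi(\theta^j(t))$ when the spread is zero. Such an order moves the state to $x^j$, where
$$
x^a=\big(t,p,i-1,\theta^a+K(\cdot-t),\theta^b\big),\qquad x^b=\big(t,p,i+1,\theta^a,\theta^b+K(\cdot-t)\big).
$$
We set $D_jU(x)=U(x^j)-U(x)$ and measure growth with
$$
\rho(x)=\big(1+p^2+i^2+\|\theta^a\|_1^2+\|\theta^b\|_1^2\big)^{1/2}.
$$
The next lemma is proved in Appendix \ref{app:state}.

\begin{lemma}
\label{lem:state}~
\begin{itemize}
\item[(i)] For every $n$ the set $\{x\in\cE:\rho(x)\leq n\}$ is compact.
\item[(ii)] The maps $x\mapsto x^j$ are continuous from $\cE$ to $\cE$, and $|D_j\rho|\leq1+\|K\|_1$.
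\item[(iii)] The functions $\lambda_j$ are continuous on $\cE$, and $\lambda_j\leq C\rho$.
\end{itemize}
\end{lemma}

For $q\geq1$ let $|f|_q=\sup_{\cE}|f|/\rho^q$, and let $B_q$ be the Banach space of continuous functions on $\cE$ with $|f|_q<\infty$. Thus $B=\bigcup_qB_q$ is the space of continuous functions with polynomial growth.

\subsection{The value function and the HJB equation}

Let $(X_s)_{s\in[t,T]}$ be the state process started from $x\in\cE$, time included, and let $\E^\delta_x$ be the expectation under the control $\delta$. Both are constructed in Section \ref{sec:space}. Define
\begin{equation}
\label{eq:J}
J(x,\delta)=\E^\delta_x\Big[e^{-r(T-t)}G(X_T)+\int_t^Te^{-r(s-t)}\Big(g(X_s)+\sum_j\delta^j_s\lambda^{j,\delta}_s\Big)\dd s\Big],\qquad V(x)=\sup_{\delta\in\mathcal{A}}J(x,\delta).
\end{equation}
Since $\delta^j$ is non-negative and predictable, replacing $\lambda^{j,\delta}_s\dd s$ by $\dd N^j_s$ does not change the expectation. So Problem \eqref{eq:problem} consists in maximizing $J(0,\cdot)$.\\

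For $\eta\geq0$ and $I\in\R$ set
$$
h(\eta,I)=e^{-\frac{k}{\sigma}\eta}(\eta+I),\qquad H(I)=\sup_{\eta\geq0}h(\eta,I).
$$
The derivative $\partial_\eta h$ has the sign of $\sigma/k-I-\eta$, so the supremum is attained at $\eta=(\sigma/k-I)_+$. As a supremum of $1$-Lipschitz functions, $H$ is $1$-Lipschitz. With
$$
\cL U=rU-\partial_tU-d\,\partial_pU-\tfrac12\sigma^2\partial^2_{pp}U,\qquad \cH U=g+\sum_j\lambda_jH(D_jU),
$$
the HJB equation is
$$
(\mathbf{HJB}):\qquad \cL U=\cH U\ \text{ for }t<T,\qquad U=G\ \text{ for }t=T.
$$
By Lemma \ref{lem:state}, $D_j$ is a bounded operator on $B_q$, and $\cH$ is a Lipschitz map from $B_q$ to $B_{q+1}$.

\subsection{Viscosity solutions}

A \emph{test function} is a continuous function on $[0,T]\times\R\times\mathcal{Z}$ whose partial derivatives in $(t,p)$ up to order two exist and are continuous.

\begin{definition}
\label{def:visc}
Let $U$ and $f$ be continuous functions on $\cE$.
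\begin{itemize}
\item[-] $U$ is a viscosity solution of $\cL U=f$ if $\cL\varphi(x)\leq f(x)$ (resp. $\geq$) for every test function $\varphi$ and every $x\in\cE$ with $t<T$ at which $U-\varphi$ attains a maximum (resp. minimum) equal to $0$.
\item[-] $U$ is a viscosity solution of $(\mathbf{HJB})$ if this holds with $f=\cH U$, and $U=G$ for $t=T$.
\end{itemize}
\end{definition}

This is the notion of solution in Definition 2.1 of \cite{jusselin}. There too the jump operators act on $U$ itself, so the quantity tested is $\cL\varphi-\cH U$. We have only made two usual conventions explicit: the test function touches $U$, and the terminal condition replaces the equation at $t=T$. Our proof is the same whether extrema are taken to be local or global.

\subsection{The main theorem}

The proof will show that a function of $B$ solves $(\mathbf{HJB})$ exactly when it is a fixed point of $S\cH$, where $S$ is the solution operator of the linear equation. We then check that every fixed point equals $V$, and that $V$ is a fixed point.

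\begin{theorem}[Jusselin \cite{jusselin}]
\label{th:main}
Under Assumption \ref{ass} the following holds.
\begin{itemize}
\item[(i)] $(\mathbf{HJB})$ has exactly one viscosity solution $U$ with polynomial growth.
\item[(ii)] $U=V$ on $\cE$. In particular $U(0)$ is the value of Problem \eqref{eq:problem}.
\item[(iii)] For every starting point, and in particular for Problem \eqref{eq:problem}, the control
$$
\delta^{j,*}_s=\big(\sigma/k-D_jU(X_{s-})\big)_+,\qquad j\in\{a,b\},
$$
is admissible and optimal.
\end{itemize}
\end{theorem}

The left limit in (iii) selects the predictable version of the feedback of \cite{jusselin}. The comparison principle for semi-continuous functions, an intermediate step in \cite{jusselin}, is neither needed nor reproved here. We do not revisit the numerical part of that paper either.

\section{Proofs}
\label{sec:proofs}

\subsection{The probability space and a priori inequalities}
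\label{sec:space}

As in \cite{jusselin}, the control acts through a change of measure. On the canonical space, with its usual filtration, let $\PP_0$ be the law of a Brownian motion $W$ and two unit Poisson processes $N^a,N^b$, all independent.

Fix $x\in\cE$. The process $X_s=(s,P_s,Z_s)$ starts from $X_t=x$. Its price component solves \eqref{eq:price}, the component $Z$ is constant between orders, and $X_s=(X_{s-})^j$ when $N^j$ jumps at a time $s>t$. Thus $X$ takes values in $\cE$, and its paths do not depend on the control.

For $\delta\in\mathcal{A}$ put $\lambda^{j,\delta}_s=e^{-\frac{k}{\sigma}\delta^j_s}\lambda_j(X_{s-})$. Let $\Lambda$ be the stochastic exponential of
$$
\sum_j\int_t^\cdot(\lambda^{j,\delta}_s-1)(\dd N^j_s-\dd s),
$$
and set $\PP^\delta_x=\Lambda_T\cdot\PP_0$. We use Girsanov's theorem in the following form, see \cite[Chapter VI]{bremaud} and \cite[Theorem III.3.11]{jacod}. The process $\Lambda$ is a non-negative local martingale, and it is a martingale if the intensities are bounded. Whenever $\E_0[\Lambda_T]=1$, under the new measure $W$ is a Brownian motion and $N^j$ has intensity $\lambda^{j,\delta}$ on $(t,T]$.\\

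For a test function $\varphi$ set
$$
M^\varphi_s=e^{-r(s-t)}\varphi(X_s)+\int_t^se^{-r(u-t)}\Big(\cL\varphi(X_u)-\sum_j\lambda^{j,\delta}_uD_j\varphi(X_u)\Big)\dd u .
$$
Applying It\^o's formula in $(s,P_s)$ between two orders and adding the jumps, we get
\begin{equation}
\label{eq:ito}
\dd M^\varphi_s=e^{-r(s-t)}\Big(\sigma\partial_p\varphi(X_s)\dd W_s+\sum_jD_j\varphi(X_{s-})\big(\dd N^j_s-\lambda^{j,\delta}_s\dd s\big)\Big).
\end{equation}
All our growth estimates come from the next lemma, proved in Appendix \ref{app:apriori}.

\begin{lemma}
\label{lem:apriori}
For each $q\geq1$ there are constants $c_q,C_q>0$ with the following properties.
\begin{itemize}
\item[(i)] For every $\beta\geq0$, the test function $w_{q,\beta}=e^{(c_q+\beta)(T-t)}\rho^q$ satisfies
$$
\cL w_{q,\beta}\geq\beta w_{q,\beta}+\sum_j\lambda_j|D_jw_{q,\beta}|\quad\text{on }\cE.
$$
\item[(ii)] For all $x$ and $\delta$, $\PP^\delta_x$ is a probability and $\E^\delta_x[\rho^q(X_s)]\leq C_q\rho^q(x)$ for $s\in[t,T]$.
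\item[(iii)] $J$ is well defined and $|V|_2\leq C$.
\end{itemize}
These constants depend on $\Phi$ only through $C_\Phi$.
\end{lemma}

We write $|f|_{q,\beta}=\sup_\cE|f|/w_{q,\beta}$. This norm is equivalent to $|\cdot|_q$.

\subsection{Proof of Theorem \ref{th:main}}

The proof follows the three steps of the introduction.
\begin{enumerate}
\item Section \ref{sec:linear}: we solve $\cL U=f$ and approximate the solution by test functions.
\item Section \ref{sec:verif}: we prove the verification identity, and deduce uniqueness, (ii) and (iii).
\item Section \ref{sec:exist}: we prove existence.
\end{enumerate}

\subsubsection{The linear equation}
\label{sec:linear}

We begin with a maximum principle, which comes straight from Definition \ref{def:visc}.

\begin{lemma}
\label{lem:max}
Let $U\in B$ be a viscosity solution of $\cL U=f$, and let $q\geq1$, $\beta>0$ and $c\geq0$. If $|f|\leq c\beta w_{q,\beta}$ on $\cE$ and $|U|\leq cw_{q,\beta}$ for $t=T$, then $|U|\leq cw_{q,\beta}$ on $\cE$.
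\end{lemma}

\begin{proof}
Choose $q'$ with $U\in B_{q'}$. For $\varepsilon>0$ let $\psi=cw_{q,\beta}+\varepsilon w_{q'+1,1}$. The function $U-\psi$ tends to $-\infty$ as $\rho\to\infty$, so by Lemma \ref{lem:state} (i) it attains its maximum $\mu$ at some $x$. Suppose that $\mu>0$. Then $t<T$, and testing with $\psi+\mu$ gives, by Lemma \ref{lem:apriori} (i),
$$
f(x)\geq\cL\psi(x)+r\mu>c\beta w_{q,\beta}(x).
$$
This is a contradiction, so $U\leq\psi$. Let $\varepsilon\to0$ and apply the same argument to $-U$.
\end{proof}

Let $\cT$ be the space of finite sums of products $u(t,p)v(z)$, where $v$ is bounded and continuous on $\mathcal{Z}$, and $u$ is smooth on $[0,T]\times\R$ and bounded together with each of its derivatives. Elements of $\cT$ are test functions, and $\cL$ maps $\cT$ into $B_1$. For $U,f\in B$, we call $U$ a \emph{strong solution} of $\cL U=f$ if there are $q\geq1$ and $\varphi_n\in\cT$ such that
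\begin{equation}
\label{eq:strong}
|\varphi_n-U|_q+|\cL\varphi_n-f|_q\longrightarrow0 .
\end{equation}
This notion is linear in $(U,f)$, and every $\varphi\in\cT$ is a strong solution with right-hand side $\cL\varphi$.

\begin{lemma}
\label{lem:strong}
A strong solution of $\cL U=f$ is a viscosity solution.
\end{lemma}

\begin{proof}
Let $U-\varphi$ have a maximum equal to $0$ at $x_0=(t_0,p_0,z_0)$, with $t_0<T$. Since $\Theta_t$ increases with $t$, the set $\cE$ contains the rectangle $Q=[t_0,t_0+\varepsilon]\times[p_0-\varepsilon,p_0+\varepsilon]\times\{z_0\}$ for small $\varepsilon>0$. Adding $(t-t_0)^2+(p-p_0)^4$ to $\varphi$ makes the maximum strict on $Q$ and does not change $\cL\varphi(x_0)$.

Take $\varphi_n$ as in \eqref{eq:strong}, and let $x_n$ maximize $\psi_n=\varphi_n-\varphi$ on $Q$. By uniform convergence on $Q$, we have $x_n\to x_0$. For large $n$ we thus have $\partial_t\psi_n\leq0$, $\partial_p\psi_n=0$ and $\partial^2_{pp}\psi_n\leq0$ at $x_n$. Hence $\cL\psi_n(x_n)\geq r\psi_n(x_n)$, and in the limit $f(x_0)-\cL\varphi(x_0)\geq0$. For minima, change all signs.
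\end{proof}

Next we build approximate solutions. Since $\cL$ does not act on $z$, this is a question about functions of $(t,p)$.

\begin{lemma}
\label{lem:density}
Let $q\geq3$, $f\in B_{q-1}$ and $\varepsilon>0$. There is $\varphi\in\cT$ such that $|\cL\varphi-f|\leq\varepsilon\rho^q$ on $\cE$ and $|\varphi-G|\leq\varepsilon\rho^q$ for $t=T$.
\end{lemma}

\begin{proof}
\emph{Separation of variables.} Let $\cT_c\subset\cT$ be spanned by the products $uv$ in which $u\in C_c^\infty(\R^2)$ and $v$ has bounded support. By Lemma \ref{lem:state} (i), $\cE$ is locally compact and $\cT_c$ restricts to an algebra of compactly supported functions on it. This algebra separates points and has no common zero. By the Stone-Weierstrass theorem it is uniformly dense in the continuous functions vanishing at infinity. Cutting off an element of $B_{q-1}$ where $\rho$ is large changes it little in the norm $|\cdot|_q$. So every element of $B_{q-1}$ is a $|\cdot|_q$-limit of elements of $\cT_c$.

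Choose $\psi\in\cT_c$ with $|\psi-G|_q\leq\varepsilon$, and then $\sum_lu_lv_l\in\cT_c$ with $|f-\cL\psi-\sum_lu_lv_l|_q\leq\varepsilon/2$. It is enough to find, for each $u\in C_c^\infty(\R^2)$, functions $y_n(t,p)$ in $\cT$ such that
\begin{equation}
\label{eq:onedim}
y_n(T,\cdot)=0\quad\text{and}\quad\sup_{[0,T]\times\R}\frac{|\cL y_n-u|}{1+p^2}\longrightarrow0 .
\end{equation}
Indeed, if $y_{l,n}$ corresponds to $u_l$, then $\varphi=\psi+\sum_ly_{l,n}v_l$ is suitable for large $n$.

\emph{Proof of \eqref{eq:onedim}.} Extend $d$ constantly in time outside $[0,T]$. Multiply it by $\chi(t/n)\chi(p/n)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$, and mollify at scale $1/n$. This gives $d_n\in C_c^\infty(\R^2)$ converging locally uniformly to $d$, with $|d_n|\leq C(1+|p|)$ and $|\partial_pd_n|\leq C$ uniformly in $n$. In particular $|d_n-d|/(1+p^2)\to0$ uniformly on $[0,T]\times\R$. Define
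$$
y_n(t,p)=\E_0\Big[\int_0^{T-t}e^{-rs}u(t+s,Y_s)\dd s\Big],\quad\text{where}\quad Y_s=p+\int_0^sd_n(t+\tau,Y_\tau)\dd\tau+\sigma W_s .
$$
For each Brownian path, $Y-\sigma W$ solves an ordinary differential equation whose right-hand side has bounded derivatives of all orders in the unknown and in the parameter $t$. So $Y_s$ is smooth in $(t,p)$, and for $s\leq T$ its derivatives are bounded by deterministic constants. Differentiating under the expectation, we see that $y_n$ and all its $p$-derivatives are bounded and of class $C^1$. Moreover
$$
0<\partial_pY_s=\exp\Big(\int_0^s\partial_pd_n(t+\tau,Y_\tau)\dd\tau\Big)\leq e^{CT},
$$
so $\partial_py_n$ is bounded uniformly in $n$.

By the Markov property, $e^{-rs}y_n(t+s,Y_s)+\int_0^se^{-r\tau}u(t+\tau,Y_\tau)\dd\tau$ is a martingale on $[0,T-t]$. Its drift in It\^o's formula vanishes, which is Kolmogorov's equation
$$
\partial_ty_n=ry_n-d_n\partial_py_n-\tfrac12\sigma^2\partial^2_{pp}y_n-u .
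$$
This expresses time derivatives through $p$-derivatives, so by induction all derivatives of $y_n$ exist and are bounded. Thus $y_n\in\cT$. Finally $\cL y_n-u=(d_n-d)\partial_py_n$, which gives \eqref{eq:onedim}.
\end{proof}

\begin{proposition}
\label{prop:linear}
For each $f\in B$, the equation $\cL U=f$ has a unique viscosity solution $Sf\in B$ equal to $G$ for $t=T$, and $Sf$ is a strong solution. For $q\geq2$ the operator $S$ maps $B_q$ into itself, and
\begin{equation}
\label{eq:S}
|Sf-Sf'|_{q,\beta}\leq\beta^{-1}|f-f'|_{q,\beta}\qquad\text{for }f,f'\in B_q\text{ and }\beta>0.
\end{equation}
\end{proposition}

\begin{proof}
Take $q\geq3$ with $f\in B_{q-1}$, and let $\varphi_n$ be given by Lemma \ref{lem:density} with $\varepsilon=1/n$. Lemmas \ref{lem:strong} and \ref{lem:max} give $|\varphi_n-\varphi_m|\leq(1/n+1/m)w_{q,1}$. So $\varphi_n$ converges in $B_q$. Its limit $Sf$ equals $G$ for $t=T$ and is a strong solution, hence a viscosity solution.

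Let $U\in B$ be any viscosity solution with terminal value $G$. As $\varphi_n$ is a test function and $\cL$ is linear, $U-\varphi_n$ is a viscosity solution with right-hand side $f-\cL\varphi_n$. Lemma \ref{lem:max} gives $|U-\varphi_n|\leq w_{q,1}/n$, so $U=Sf$.

Now let $q\geq2$ and $f,f'\in B_q$. Since $G\in B_q$, Lemma \ref{lem:max} shows that $Sf\in B_q$. The difference $Sf-Sf'$ is a strong solution with right-hand side $f-f'$ and terminal value $0$. So \eqref{eq:S} follows from Lemmas \ref{lem:strong} and \ref{lem:max}.
\end{proof}

Note that $S$ does not depend on $\Phi$. Since $\cH$ maps $B$ into $B$, we obtain for $U\in B$:
\begin{equation}
\label{eq:fixed}
U\text{ is a viscosity solution of }(\mathbf{HJB})\iff U=S\cH U .
\end{equation}

\subsubsection{The verification identity}
\label{sec:verif}

For $U\in B$ and a starting point $x$, let $\delta^U$ be the control with components $(\sigma/k-D_jU(X_{s-}))_+$ for $s>t$, and $0$ for $s\leq t$. It is adapted and left-continuous, so it belongs to $\mathcal{A}$. There is no closed-loop equation to solve, because the control changes the measure and not the paths of $X$.

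\begin{proposition}
\label{prop:verif}
Let $f\in B$ and $U=Sf$, and let $R=f-\cH U$ be the residual. Then
\begin{equation}
\label{eq:residual}
|U-V|_q\leq TC_q|R|_q\qquad\text{for every }q\geq1 .
\end{equation}
If $R=0$, then $U(x)=V(x)=J(x,\delta^U)$ for all $x\in\cE$.
\end{proposition}

\begin{proof}
Fix $x$ and $\delta$. For $\varphi\in\cT$, the process $M^\varphi$ is a $\PP^\delta_x$-local martingale by \eqref{eq:ito}. It is dominated by $C(1+\int_t^T\rho(X_s)\dd s)$, which is integrable by Lemma \ref{lem:apriori} (ii). Hence $\varphi(x)=\E^\delta_x[M^\varphi_T]$.

By Proposition \ref{prop:linear} we can apply this to a sequence $\varphi_n$ satisfying \eqref{eq:strong} for some exponent $q'$. Then $\varphi_n$, $\cL\varphi_n$ and $\lambda_jD_j\varphi_n$ converge in $B_{q'+1}$ to $U$, $f$ and $\lambda_jD_jU$. Lemma \ref{lem:apriori} (ii) allows us to pass to the limit:
$$
U(x)=\E^\delta_x\Big[e^{-r(T-t)}G(X_T)+\int_t^Te^{-r(s-t)}\Big(f(X_s)-\sum_j\lambda^{j,\delta}_sD_jU(X_s)\Big)\dd s\Big].
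$$
Subtracting \eqref{eq:J} and writing $f=R+\cH U$, we find
\begin{equation}
\label{eq:identity}
U(x)-J(x,\delta)=\E^\delta_x\Big[\int_t^Te^{-r(s-t)}\Big(R+\sum_j\lambda_j\big(H(D_jU)-h(\delta^j_s,D_jU)\big)\Big)(X_s)\,\dd s\Big].
\end{equation}
The sum over $j$ is non-negative for every $\delta$. For $\delta=\delta^U$ it vanishes on $(t,T]$, except at the finitely many order times. The term $R$ contributes at most $\varepsilon=TC_q|R|_q\rho^q(x)$ in absolute value. Therefore
$$
U(x)-\varepsilon\leq J(x,\delta^U)\leq V(x)\leq U(x)+\varepsilon,
$$
which proves both claims.
\end{proof}

By \eqref{eq:fixed}, a viscosity solution $U\in B$ of $(\mathbf{HJB})$ has residual $0$. So it equals $V$, and $\delta^U$ is optimal. This proves uniqueness in (i), as well as (ii) and (iii).

\subsubsection{Existence of a solution}
\label{sec:exist}

For $m\geq1$ let $\cH_m$ be the operator $\cH$ with $\Phi$ replaced by $\Phi\wedge m$. It maps $B_2$ into itself. A jump does not change $t$, so $w_{2,\beta}(x^j)\leq(2+\|K\|_1)^2w_{2,\beta}(x)$ for every $\beta$. As $H$ is $1$-Lipschitz,
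$$
|\cH_mU-\cH_mU'|_{2,\beta}\leq Cm\,|U-U'|_{2,\beta},
$$
with $C$ independent of $\beta$. By \eqref{eq:S}, $S\cH_m$ is a contraction of $(B_2,|\cdot|_{2,\beta})$ when $\beta>Cm$. Let $U_m$ be its fixed point. We apply Proposition \ref{prop:verif} to $U_m$ twice, with $f=\cH_mU_m$.

In the model with rate function $\Phi\wedge m$, the residual is $0$, so $U_m$ is the value function. Lemma \ref{lem:apriori} (iii) then gives $|U_m|_2\leq C$, uniformly in $m$.

In the original model, the residual is
$$
R_m=\cH_mU_m-\cH U_m=-\sum_j(\lambda_j-m)_+H(D_jU_m).
$$
We have $(\lambda_j-m)_+\leq\lambda_j^2/m\leq C\rho^2/m$ and $|H(D_jU_m)|\leq C\rho^2$. So $|R_m|_4\leq C/m$, and \eqref{eq:residual} yields
$$
|U_m-V|_4\leq C/m .
$$
Thus $V$ is continuous and $U_m\to V$ in $B_4$. It follows that $\cH_mU_m=\cH U_m+R_m\to\cH V$ in $B_5$. Since $S$ is continuous on $B_5$, the equality $U_m=S\cH_mU_m$ gives $V=S\cH V$ in the limit. By \eqref{eq:fixed}, $V$ is a viscosity solution of $(\mathbf{HJB})$ with polynomial growth. Theorem \ref{th:main} is proved.\qed

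\appendix

\section{Proof of Lemma \ref{lem:state}}
\label{app:state}

Point (ii) follows from the continuity of translations in $L^1$ and the triangle inequality. If $K=0$, then $\Theta_t=\{0\}$ and the other points are clear. Assume that $K\neq0$. For $n\geq0$ consider the compact set
$$
\Delta_n=\{(t,s_1,\dots,s_n):\ t\in[0,T],\ s_1,\dots,s_n\in[0,t]\}
$$
and the continuous map $\pi_n(t,s)=\big(t,\sum_lK(\cdot-s_l)\big)$ from $\Delta_n$ to $[0,T]\times L^1$. The set of pairs $(t,\theta)$ with $\theta\in\Theta_t$ is the union of the compact sets $\pi_n(\Delta_n)$. Since $K\geq0$, we have $\|\theta\|_1=n\|K\|_1$ on $\pi_n(\Delta_n)$. So these sets are at distance at least $\|K\|_1$ from one another, and a bounded set meets only finitely many of them. This gives (i).

The map $(t,\theta)\mapsto\theta(t)$ composed with $\pi_n$ is $\sum_lK(t-s_l)$, which is continuous on $\Delta_n$. A continuous surjection between compact metric spaces is a quotient map. Hence $(t,\theta)\mapsto\theta(t)$ is continuous on each $\pi_n(\Delta_n)$, and so on their union. Finally $\theta(t)\leq n\max_{[0,T]}K=C\|\theta\|_1$. With the assumption on $\Phi$ this gives (iii), with a constant that depends on $\Phi$ only through $C_\Phi$.\qed

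\section{Proof of Lemma \ref{lem:apriori}}
\label{app:apriori}

\paragraph{The weights.} We have $\rho\geq1$, $|\partial_p\rho|\leq1$, $|\partial^2_{pp}\rho|\leq1$ and $|D_j\rho|\leq1+\|K\|_1$. So $\partial_p\rho^q$, $\partial^2_{pp}\rho^q$ and $D_j\rho^q$ are bounded in absolute value by a constant times $\rho^{q-1}$. Since $|d|+\lambda_j\leq C\rho$, there is $c_q>0$ such that
$$
|d\,\partial_p\rho^q|+\tfrac12\sigma^2|\partial^2_{pp}\rho^q|+\sum_j\lambda_j|D_j\rho^q|\leq c_q\rho^q .
$$
As $-\partial_tw_{q,\beta}=(c_q+\beta)w_{q,\beta}$ and $r\geq0$, this gives (i).

\paragraph{The moments.} We use a standard localization, see \cite{sokol} for general results of this kind. For $n>\rho(x)$ let $\tau_n=\inf\{s\in[t,T]:\rho(X_s)\geq n\}$, with $\inf\emptyset=\infty$. Up to and including time $\tau_n$ we have $\rho(X)\leq n+1+\|K\|_1$, so the intensities are bounded. Hence $\mathbb{Q}_n=\Lambda_{T\wedge\tau_n}\cdot\PP_0$ is a probability, under which $W$ is a Brownian motion and $N^j$ has intensity $\lambda^{j,\delta}$ up to $\tau_n$.

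Take $\varphi=w_{q,0}$. By \eqref{eq:ito}, $M^\varphi$ stopped at $\tau_n$ is a bounded $\mathbb{Q}_n$-local martingale, hence a martingale. The integral in its definition is non-negative by (i). Therefore
\begin{equation}
\label{eq:stopped}
\E^{\mathbb{Q}_n}[\rho^q(X_{s\wedge\tau_n})]\leq C_q\rho^q(x),\qquad\text{with }C_q=e^{(r+c_q)T}.
\end{equation}
In particular $\mathbb{Q}_n(\tau_n\leq T)\leq C_1\rho(x)/n$. The measures $\PP^\delta_x$ and $\mathbb{Q}_n$ agree on $\{\tau_n>T\}$, so
$$
1\geq\E_0[\Lambda_T]\geq\mathbb{Q}_n(\tau_n>T)\longrightarrow1 .
$$
Thus $\PP^\delta_x$ is a probability and $\PP^\delta_x(\tau_n>T)\to1$. By \eqref{eq:stopped} we also have $\E^\delta_x[\rho^q(X_s)\mathbf{1}_{\tau_n>T}]\leq C_q\rho^q(x)$. Monotone convergence gives (ii).

\paragraph{The value function.} We have $|g|+|G|\leq C\rho^2$ and $0\leq\delta^j_s\lambda^{j,\delta}_s\leq\frac{\sigma}{k}\lambda_j(X_{s-})\leq C\rho(X_{s-})$. By (ii), $|J(x,\delta)|\leq C\rho^2(x)$ uniformly in $\delta$, which gives (iii). In this appendix $\Phi$ entered only through the bound $\lambda_j\leq C\rho$, hence only through $C_\Phi$.\qed

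\end{document}
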